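\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{Sharp Cost Exponents for Dependent Importance Resampling\\ under a Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood training of a variational auto-encoder requires posterior expectations, which are commonly approximated with importance samples from the encoder. If the normalized log-weight concentrates around $v$, about $e^v$ independent samples are needed. Ruiz, Titsias, Cemgil and Doucet proposed a Markov kernel, ISIR-DISIR, that alternates independent and autoregressive samples. We determine its worst-case cost exponent. We assume that the encoder transforms Gaussian noise, that the negative log-posterior has curvature at most $\kappa\ge1$ in the noise coordinates, and that the log-weight exceeds $v$ with posterior probability at most $\varepsilon$. The posterior may have any number of modes, and the weights may be unbounded. For fixed $\kappa$ and $\varepsilon$, the suitably tuned and initialized chain reaches error $O(\varepsilon)$ in $\exp\{(\frac{\kappa}{\kappa+1}+o(1))v\}$ iterations, up to a polynomial in the dimension. In the worst case, no fixed schedule of these steps forgets a stationary initial state with a smaller exponent. Adding a constant to the weights yields a sampler with exponent $\kappa/(1+\sqrt\kappa)^2$, and for $\kappa>1$ this is optimal among all algorithms that query the weight and its derivatives. Finally, if $\kappa>1$, the normalized weights are at most $W$, and the score has bounded fourth moments, then the unbiased gradient estimator of Ruiz et al., run with a long lag, has cost times variance at most $W^{(\kappa-1)/(\kappa+1)}$, up to a polynomial in the dimension and $\log W$.
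\end{abstract}

\section{INTRODUCTION}

A variational auto-encoder (VAE) \cite{kingma} explains an observation $x$ by a latent variable $z$ with joint density $p_\theta(x,z)$. Its log-likelihood gradient is a posterior expectation,
\begin{equation}\label{eq:fisher}
\nabla_\theta\log p_\theta(x)=\E_{p_\theta(z\mid x)}\big[\nabla_\theta\log p_\theta(x,z)\big].
\end{equation}
The importance weighted auto-encoder \cite{burda} approximates this expectation with independent samples from an encoder $q_\phi(z\mid x)$. The cost of doing so is well understood. When the log-weight concentrates, the required number of samples is exponential in the Kullback--Leibler (KL) divergence of the posterior from the encoder \cite{cd}.

Ruiz et al.\ \cite{ruiz} estimate Eq.~\ref{eq:fisher} without bias by coupling two Markov chains. Their kernel alternates iterated sampling importance resampling (ISIR) with a dependent version (DISIR), whose samples form a Gaussian autoregression. In their experiments, the dependent step is what makes the method usable. Their analysis, however, uses only the ISIR step, and gives the same bounds if the dependent step is removed.

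This leaves open how much dependent samples can be guaranteed to save. One could assume that the local moves mix rapidly, but that assumption is hard to justify for a neural decoder, whose posterior can have many well-separated modes. We show that an upper bound on the curvature is enough to lower the exponent of importance sampling, and we find the exact worst-case saving.

The reason is geometric. Move the posterior to the encoder along the straight lines of optimal transport. Under a curvature bound, most of these lines pass through a region that is much less rare under both distributions than the posterior is under the encoder. Dependent samples connect the posterior modes to this region, and independent samples connect its parts to each other.

\parhead{Contributions.} Let $\kappa\ge1$ bound the curvature of the negative log-posterior in the Gaussian noise coordinates of the encoder, and let $v$ bound the log-weight with posterior probability $1-\varepsilon$. We fix $\kappa$ and $\varepsilon$, aim for error $O(\varepsilon)$, and omit factors that are polynomial in the dimension or subexponential in $v$.
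\begin{itemize}
\item We prove that ISIR-DISIR, started from the posterior or from the best of a batch of encoder samples, reaches this error in $e^{\kappa v/(\kappa+1)}$ iterations (Theorem~\ref{thm:chain}).
\item We show that running the same kernel with shifted weights $w+c$ gives a sampler of cost $e^{\kappa v/(1+\sqrt\kappa)^2}$ (Theorem~\ref{thm:shift}).
\item We prove matching worst-case lower bounds: for every fixed schedule of ISIR and DISIR steps started from the posterior, and, when $\kappa>1$, for every algorithm based on local queries (Theorem~\ref{thm:lower}).
\item For $\kappa>1$, normalized weights at most $W$ and bounded fourth moments of the score, we bound cost times variance of the unbiased estimator of \cite{ruiz}, with a long lag, by $W^{(\kappa-1)/(\kappa+1)}$ (Theorem~\ref{thm:unbiased}). For long averages of ISIR alone, the exponent can be $(2\kappa-2)/(2\kappa-1)$ (Proposition~\ref{prop:alone}).
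\end{itemize}

\begin{table}[h]
\centering
\caption{The coefficient of $v$ in the logarithm of the cost. The first row assumes that the log-weight concentrates around $v$.}
\medskip
\begin{tabular}{lcccc}
\toprule
& exponent & $\kappa=1$ & $\kappa=2$ & $\kappa=4$\\ \midrule
Independent samples \cite{cd} & $1$ & $1$ & $1$ & $1$\\
ISIR-DISIR & $\kappa/(\kappa+1)$ & $0.50$ & $0.67$ & $0.80$\\
Shifted weights & $\kappa/(1+\sqrt\kappa)^2$ & $0.25$ & $0.34$ & $0.44$\\
\bottomrule
\end{tabular}
\end{table}

\section{BACKGROUND}

Fix $x$, $\theta$ and $\phi$. As in \cite{ruiz}, the encoder has the same support as the posterior and is sampled as $z=g_\phi(\xi,x)$, where $\xi\sim\gamma:=\cN(0,I_d)$. We work with the noise $\xi$ and define
\[
w(\xi)=\frac{p_\theta(x,g_\phi(\xi,x))}{q_\phi(g_\phi(\xi,x)\mid x)},\qquad
Z=\gamma(w)=p_\theta(x),\qquad \ell=\log\frac wZ,\qquad \pi=e^{\ell}\gamma .
\]
Here $\gamma(f)$ denotes the integral of $f$ under $\gamma$, and likewise for other measures. If $\xi\sim\pi$, then $g_\phi(\xi,x)\sim p_\theta(z\mid x)$, so we call $\pi$ the posterior and $\gamma$ the proposal. Algorithms can evaluate $w$ but do not know $Z$.

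\begin{assumption}[The curvature is bounded above]\label{ass:curv}
For some $\kappa\ge1$, the function $\ell(\xi)+\frac{\kappa-1}{2}|\xi|^2$ is finite and convex on $\R^d$.
\end{assumption}

For a twice differentiable model and an encoder $\cN(\mu,\Sigma)$, this reads $-\nabla_z^2\log p_\theta(x,z)\preceq\kappa\Sigma^{-1}$. With a Gaussian prior, it holds for some $\kappa$ if the decoder is linear Gaussian, or if it is Bernoulli and its logits have bounded first and second derivatives. It permits multimodality, heavy tails, and encoders that are narrower than the posterior. It generally fails for ReLU decoders.

\begin{assumption}[The log-weight is rarely larger than $v$]\label{ass:quant}
For some $v\ge1$ and $\varepsilon\in(0,1/50]$, we have $\pi(\ell>v)\le\varepsilon$.
\end{assumption}

Every posterior satisfies this for some $v$. Since $\pi(\ell)=\mathrm{KL}(\pi\|\gamma)$, we can take $v$ close to the KL divergence when $\ell$ concentrates around its mean. The next assumption is also made in \cite{ruiz}. We need it only for unbiased estimation.

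\begin{assumption}[The normalized weights are at most $W$]\label{ass:bdd}
For some $W\ge e$, we have $w/Z\le W$ everywhere.
\end{assumption}

\parhead{Independent samples.} A procedure that returns one of $N$ draws from $\gamma$ has output law at most $N\gamma$. If $v_0$ is a median of $\ell$ under $\pi$, the set $\{\ell\ge v_0\}$ has $\pi$-probability at least $1/2$ and $\gamma$-probability at most $e^{-v_0}$. Total variation error $1/4$ therefore requires $N\ge e^{v_0}/4$, on every posterior.

\parhead{The ISIR-DISIR kernel.} Let $K\ge2$ and $\beta\in[0,1)$. A DISIR step \cite{ruiz} places the current state at a uniformly random position in a pool $\zeta_1,\dots,\zeta_K$. It fills the remaining positions, moving outwards in both directions, by the autoregression
\begin{equation}\label{eq:ar}
\xi'=\beta\xi+\sqrt{1-\beta^2}\,G,\qquad G\sim\gamma .
\end{equation}
It then selects $\zeta_k$ with probability proportional to $w(\zeta_k)$. The kernel $\cK_\beta$ of the selected sample leaves $\pi$ invariant, and $\cK_0$ is ISIR \cite{adh}. One iteration of ISIR-DISIR is $Q=\cK_0\cK_\beta$. In all upper bounds we set
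\begin{equation}\label{eq:beta}
m=d+v,\qquad 1-\beta^2=\frac1{8\kappa m}.
\end{equation}

\parhead{Conventions.} Let $\ball$ be the closed centered ball of squared radius $4(m+\log(1/\varepsilon))$. The letter $C$ denotes constants that may depend on $\kappa$, $\varepsilon$ and the fixed parameters $\rho,\lambda,\alpha$ below. They never depend on $d$, $v$, $K$ or the particular posterior. When we use Assumption~\ref{ass:bdd}, we put $v=\log W$ and $\varepsilon=W^{-4}$, and constants do \emph{not} depend on this $\varepsilon$. In both settings, the squared radius of $\ball$ is at most $Cm$.

\section{POSTERIOR SAMPLING WITH DEPENDENT IMPORTANCE SAMPLES}

\subsection{A Bridge from the Posterior to the Proposal}

Let $T$ be the gradient of a convex function that maps $\pi$ to $\gamma$, and write $\xi_s=(1-s)\xi+sT(\xi)$. This map appears only in the analysis. Our main tool splits most segments from $\xi$ to $T(\xi)$ into a first part dominated by the posterior and a second part dominated by the proposal.

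\begin{prop}[Transport segments have a posterior part and a proposal part]\label{prop:bridge}
Let Assumption~\ref{ass:curv} hold and fix $\lambda\in(0,1)$. Define $A,B\ge1$ in one of two ways.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:quant}, fix $\alpha>0$ and put
\[
A=Cm^{1/4}e^{(\kappa\lambda^2+\alpha)v},\qquad B=Cm^{1/4}e^{((1-\lambda)^2+\alpha)v}.
\]
\item[(ii)] Under Assumption~\ref{ass:bdd} with $\kappa>1$, let $v_*=(1-1/\kappa)\log W$ and put
\[
A=Cm\,e^{\kappa\lambda^2v_*},\qquad B=Cm\,e^{(1-\lambda)^2v_*}.
\]
\end{enumerate}
Then there are a set $\cG$ with $\pi(\cG)\ge1-4\varepsilon$ and a measurable function $\tau:\cG\to[0,1]$ with the following properties. For $\xi\in\cG$, both $\xi$ and $T(\xi)$ lie in $\ball$. For $Y\sim\pi$, every measurable $F\ge0$ and every $s\in[0,1]$,
\begin{gather}
\E[\one_{\{Y\in\cG,\,s\le\tau\}}F(Y_s)]\le A\,\pi(F),\qquad
\E[\one_{\{Y\in\cG,\,s\ge\tau\}}F(Y_s)]\le B\,\gamma(F),\label{eq:parts}\\
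\nu(F):=\E[\one_{\{Y\in\cG\}}F(Y_\tau)]\le\min\{A\,\pi(F),\,B\,\gamma(F)\}.\label{eq:hub}
\end{gather}
\end{prop}

All proofs are in Appendix~\ref{app}. Both of our exponents come from the trade-off between $\kappa\lambda^2$ and $(1-\lambda)^2$. The original chain pays the product $AB$, while the shifted chain pays only $A+B$, and
\begin{equation}\label{eq:opt}
\min_\lambda\{\kappa\lambda^2+(1-\lambda)^2\}=\frac{\kappa}{\kappa+1},\qquad
\min_\lambda\max\{\kappa\lambda^2,(1-\lambda)^2\}=\frac{\kappa}{(1+\sqrt\kappa)^2}.
\end{equation}
The minimizers are $\lambda=1/(\kappa+1)$ and $\lambda=1/(1+\sqrt\kappa)$, respectively.

\subsection{The Cost of ISIR-DISIR}

Two lemmas connect the bridge to the kernel. With $\xi'$ as in Eq.~\ref{eq:ar}, define the local energy of a function $f$ and its average by
\[
e_f(\xi)=\E\Big[\frac{w(\xi')}{w(\xi)+w(\xi')}\,|f(\xi')-f(\xi)|^2\Big],\qquad \cE_\beta(f)=\pi(e_f).
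\]
Let $\cE_0$ be the same average with correlation zero, and put $\cE=\cE_0+\cE_\beta$. Norms of functions are taken under $\pi$.

\begin{lem}[Local energy controls variation along segments]\label{lem:local}
Under Assumptions~\ref{ass:curv} and~\ref{ass:quant}, we have $|\ell|\le Cm$ on $\ball$. Moreover, if $f$ is bounded and measurable, $\xi,T(\xi)\in\ball$ and $s\in[0,1]$, then
\begin{equation}\label{eq:segment}
|f(\xi)-f(\xi_s)|^2\le C\Big(e_f(\xi)+e_f(\xi_s)+m^2\int_0^se_f(\xi_u)\,\dd u\Big).
\end{equation}
The inequality holds with the same constant if $e_f$ is defined using $w+c$ in place of $w$, for any $c\ge0$.
\end{lem}

\begin{lem}[The composed kernel dissipates both energies]\label{lem:energy}
For any positive integrable weight, any $K\ge2$ and any $f\in L^2(\pi)$,
\begin{equation}\label{eq:dissip}
\cE(f)\le9\big(\|f\|_2^2-\|Qf\|_2^2\big).
\end{equation}
In addition, $\cE(Q^n\one_S)\le5/n$ for every Borel set $S$ and every $n\ge1$.
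\end{lem}

\begin{theorem}[ISIR-DISIR has exponent at most $\kappa/(\kappa+1)$]\label{thm:chain}
Let Assumptions~\ref{ass:curv} and~\ref{ass:quant} hold, and fix $\rho>\kappa/(\kappa+1)$. There are a constant $C$ and an integer $n_0\le Cd^3e^{\rho v}$, determined by $(\kappa,\varepsilon,\rho,d,v)$, such that the following holds for every $K\ge2$. Let $\xi^{(0)}$ be either a draw from $\pi$, or the sample of largest weight among $n_0$ independent draws from $\gamma$. Run $Q$ from $\xi^{(0)}$, with $\beta$ as in Eq.~\ref{eq:beta}. Then, for all $n\ge Cd^3e^{\rho v}$ and all Borel sets $S$,
\begin{equation}\label{eq:forget}
\E\,\big|\Prob(\xi^{(n)}\in S\mid\xi^{(0)})-\pi(S)\big|\le9\varepsilon .
\end{equation}
In particular, the law of $\xi^{(n)}$ is within $9\varepsilon$ of $\pi$ in total variation.
\end{theorem}

The second initialization can be implemented and gives a first approximate posterior sample. The first describes how quickly a stationary chain forgets its state. Since $v$ is a quantile of the given log-weight, the comparison with independent samples holds posterior by posterior. Along any sequence with fixed $\kappa$, $\log d=o(v)$ and $\ell/v\to1$ in posterior probability, the chain is exponentially cheaper than importance resampling.

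\subsection{Shifted Importance Weights}

The original chain must visit the intermediate region and, at that moment, draw an independent sample that also lies in it. Both events are rare. We can avoid paying for both at once by letting the chain spend part of its time under the proposal.

For $c>0$, the kernel with weight $w+c$ has invariant distribution
\begin{equation}\label{eq:mixture}
\pi_c=p\,\pi+(1-p)\,\gamma,\qquad p=\frac{Z}{Z+c}.
\end{equation}
A draw from $\pi_c$ that is accepted with probability $w/(w+c)$ has law $\pi$. The useful shifts are comparable to the unknown $Z$, so we search over them.

\parhead{Algorithm 1 (shifted ISIR-DISIR).} The inputs are $c_0$, $J$ and $n$. For $j=0,\dots,J$:
\begin{enumerate}
\item Set $c=c_02^{-j}$ and draw $\xi^{(0)}\sim\gamma$.
\item Run $n$ iterations of ISIR-DISIR with weight $w+c$, with $K=2$ and $\beta$ as in Eq.~\ref{eq:beta}.
\item With probability $w(\xi^{(n)})/(w(\xi^{(n)})+c)$, stop and return $\xi^{(n)}$.
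\end{enumerate}
If no round stops, return an arbitrary point.

\begin{theorem}[Shifted weights have exponent at most $\kappa/(1+\sqrt\kappa)^2$]\label{thm:shift}
Let Assumptions~\ref{ass:curv} and~\ref{ass:quant} hold, and fix $\rho>\kappa/(1+\sqrt\kappa)^2$. There are inputs, determined by $(\kappa,\varepsilon,\rho,d,v)$ and $w(0)$, for which Algorithm~1 makes at most $Cd^4e^{\rho v}$ evaluations of $w$ and returns a sample whose law is within $6\varepsilon$ of $\pi$ in total variation.
\end{theorem}

\section{UNBIASED GRADIENT ESTIMATION}

We now consider the estimator of \cite[Algorithm~4]{ruiz}, which builds on \cite{joa,vanetti}. Let
\[
h(\xi)=\nabla_\theta\log p_\theta(x,z)\big|_{z=g_\phi(\xi,x)},
\]
so that the gradient in Eq.~\ref{eq:fisher} is $\pi(h)$. Two ISIR-DISIR chains start from the proposal and are coupled with lag $L$. They share their Gaussian noise and pool positions, and their selections are maximally coupled. Let $h_t$ and $\bar h_t$ be the weighted averages of $h$ over their pools after iteration $t$, and let $\tau_{\rm meet}$ be their meeting time. The estimator is
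\begin{equation}\label{eq:est}
\hat H=\frac1L\sum_{t=t_0}^{t_0+L-1}h_t+\frac1L\sum_{t=t_0+L}^{\tau_{\rm meet}-1}(h_t-\bar h_{t-L}).
\end{equation}
Because independent copies of an unbiased estimator can be averaged, its efficiency is measured by expected cost times variance.

\begin{theorem}[Dependent samples give a power saving for unbiased gradients]\label{thm:unbiased}
Let Assumptions~\ref{ass:curv} and~\ref{ass:bdd} hold with $\kappa>1$. Take $K\ge2$, $\beta$ as in Eq.~\ref{eq:beta} with $v=\log W$, and $t_0=L=1+\lceil16W\log W\rceil$. Suppose that the selected samples satisfy $\E|h(\xi^{(t)})|^4\le M^4$ for all $t\ge0$. Then $\hat H$ is unbiased for $\nabla_\theta\log p_\theta(x)$, and its number $N$ of model evaluations satisfies
\[
\E[N]\;\E|\hat H-\nabla_\theta\log p_\theta(x)|^2\le C\,KM^2\,(d+\log W)^3\,W^{\frac{\kappa-1}{\kappa+1}},
\]
where $C$ depends only on $\kappa$.
\end{theorem}

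The moment condition is of the type assumed in \cite{ruiz}. The theorem bounds the product of cost and variance for a long lag. It does not improve the known bound on the meeting time.

\section{LOWER BOUNDS}

Neither exponent in Eq.~\ref{eq:opt} can be improved in the following sense. A \emph{local query} at a point reveals $w$ on an arbitrarily small neighborhood of that point, and hence all derivatives that exist there.

\begin{theorem}[Both exponents are sharp]\label{thm:lower}
Fix $\kappa\ge1$ and $\varepsilon\in(0,1/50]$. There is a constant $C$ such that the following holds for all $v\ge C$.
\begin{enumerate}
\item[(a)] There is a one-dimensional posterior satisfying Assumptions~\ref{ass:curv} and~\ref{ass:quant} with this property. Start from $\pi$ and apply any deterministic sequence of DISIR steps, each with its own $K\ge2$ and $\beta\in[0,1)$. If fewer than
\[
\exp\Big\{\frac{\kappa}{\kappa+1}\,v-C\sqrt v\Big\}
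\]
new samples are drawn in total, the left side of Eq.~\ref{eq:forget} is at least $1/4$ for $S=(0,\infty)$.
\item[(b)] Let $\kappa>1$. There is a dimension $d\le Cv^3$ with this property. Suppose that a randomized adaptive algorithm, using local queries, has total variation error at most $1/2$ for every weight satisfying Assumptions~\ref{ass:curv} and~\ref{ass:quant}. Then, for one such weight, its expected number of queries is at least
\[
\exp\Big\{\frac{\kappa}{(1+\sqrt\kappa)^2}\,v-C\sqrt v\Big\}.
\]
\end{enumerate}
\end{theorem}

The dimension in part (b) is polynomial in $v$, so the factor $d^4$ in Theorem~\ref{thm:shift} does not affect the exponent. Thus gradients, tempering and proposals learned from queries cannot improve the worst-case exponent of Algorithm~1.

The next result shows that the original kernel needs both of its steps.

\begin{prop}[Neither step suffices alone]\label{prop:alone}
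\leavevmode
\begin{enumerate}
\item[(a)] Fix $K$ and take $\beta$ as in Eq.~\ref{eq:beta}. On the posterior of Theorem~\ref{thm:lower}(a), the stationary chain with kernel $\cK_\beta$ needs at least $e^{(\kappa-o(1))v}$ steps to satisfy Eq.~\ref{eq:forget} for $S=(0,\infty)$.
\item[(b)] Fix $\kappa>1$. As $W\to\infty$, there are one-dimensional Gaussian posteriors satisfying Assumptions~\ref{ass:curv} and~\ref{ass:bdd}, and indicator functions of the selected sample, whose asymptotic variance under $\cK_0$ is at least $K^{-1}W^{\frac{2\kappa-2}{2\kappa-1}-o(1)}$.
\end{enumerate}
\end{prop}

\section{RELATED WORK}

The sample size of importance sampling is characterized in \cite{cd}; see \cite{block} for recent results on normalizing constants. Convergence and bias removal for chains with independent proposals are studied in \cite{alv} for bounded weights and in \cite{deligiannidis} under moment conditions. These results do not use the geometry of the weight.

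DISIR was introduced in \cite{ruiz}, drawing on the dependent pools of \cite{shestopaloff}. Global and local moves are also alternated in \cite{gabrie,samsonov}. Samsonov et al.\ \cite{samsonov} prove geometric ergodicity of such a composition using a drift condition for the local kernel. Papp and Power \cite{papp} bound the efficiency of lagged unbiased estimators when the coupling is contractive. Our bounds need neither drift nor contraction.

For non-log-concave targets with a Lipschitz gradient and a second moment bound, He and Zhang \cite{he} determine the query complexity up to a constant factor in the exponent. Chak \cite{chak} separates polynomial from exponential regimes for targets that are strongly log-concave outside a ball. Both papers sample from a flattened target. That idea goes back to umbrella sampling \cite{torrie}, and Eq.~\ref{eq:mixture} is also related to defensive mixtures \cite{hesterberg}. The lower bounds in \cite{ge,he,chak} hide a mode at a random location, as does Theorem~\ref{thm:lower}(b). The preprint \cite{tilting} studies dimension-free exact sampling when the log-weight is globally Lipschitz. That condition is incomparable with ours, and it excludes a Gaussian posterior whose covariance differs from that of the proposal. We are not aware of an earlier sharp exponent in terms of the curvature and the typical log-weight.

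Our proof combines several classical tools: displacement interpolation \cite{mccann}, Caffarelli's contraction theorem \cite{caffarelli}, the use of the Jacobian equation to prove Gaussian inequalities \cite{cordero}, and path arguments for Markov chains \cite{ds}. Eq.~\ref{eq:weak} below is a weak Poincar\'e inequality of the kind used in \cite{alpw}. The new ingredient is Proposition~\ref{prop:bridge}. The contraction theorem enters its proof twice: it controls the Jacobian along a segment, and it allows the segment to be extended backwards beyond the posterior.

\section{DISCUSSION}

Under a one-sided curvature bound, dependent importance samples lower the exponent of importance sampling even when the posterior is multimodal. The kernel of \cite{ruiz} has worst-case exponent $\kappa/(\kappa+1)$. For $\kappa>1$, shifting its weights attains the best exponent available to any algorithm with local access to the model.

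The costs remain exponential in $v$, and the saving shrinks as $\kappa$ grows. We have not optimized the constants or tested Algorithm~1 in training. We also have not determined the exponent of the meeting time of the coupled chains, or extended Theorem~\ref{thm:unbiased} to unbounded weights.

\begin{thebibliography}{99}\small
\bibitem{adh} C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72, 2010.
\bibitem{alpw} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 50, 2022.
\bibitem{alv} C.~Andrieu, A.~Lee and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24, 2018.
\bibitem{ballcap} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
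\bibitem{block} A.~Block and A.~Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem{burda} Y.~Burda, R.~Grosse and R.~Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem{chak} M.~Chak. On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776, 2024.
\bibitem{cd} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{chewi} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 2023.
\bibitem{cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.
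\bibitem{deligiannidis} G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, 2024.
\bibitem{ds} P.~Diaconis and D.~Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.}, 1, 1991.
\bibitem{gabrie} M.~Gabri\'e, G.~M. Rotskoff and E.~Vanden-Eijnden. Adaptive Monte Carlo augmented with normalizing flows. \emph{PNAS}, 119, 2022.
\bibitem{ge} R.~Ge, H.~Lee and A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}, 2018.
\bibitem{he} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
\bibitem{hesterberg} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37, 1995.
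\bibitem{joa} P.~E. Jacob, J.~O'Leary and Y.~F. Atchad\'e. Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B}, 82, 2020.
\bibitem{kingma} D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem{papp} T.~P. Papp and S.~Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272, 2026.
\bibitem{ruiz} F.~J.~R. Ruiz, M.~K. Titsias, T.~Cemgil and A.~Doucet. Unbiased gradient estimation for variational auto-encoders using coupled Markov chains. \emph{UAI}, 2021. arXiv:2010.01845.
\bibitem{samsonov} S.~Samsonov, E.~Lagutin, M.~Gabri\'e, A.~Durmus, A.~Naumov and E.~Moulines. Local-global MCMC kernels: the best of both worlds. \emph{NeurIPS}, 2022.
\bibitem{shestopaloff} A.~Y. Shestopaloff and R.~M. Neal. Sampling latent states for high-dimensional non-linear state space models with the embedded HMM method. \emph{Bayesian Anal.}, 13, 2018.
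\bibitem{torrie} G.~M. Torrie and J.~P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. \emph{J. Comput. Phys.}, 23, 1977.
\bibitem{vanetti} P.~Vanetti and A.~Doucet. Discussion of \cite{joa}. \emph{J. R. Stat. Soc. B}, 82, 2020.
\bibitem{tilting} The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
\end{thebibliography}

\appendix

\section{PROOFS OF THEOREMS, PROPOSITIONS AND LEMMAS}\label{app}

We use two elementary facts throughout. First, Assumption~\ref{ass:curv} gives, at every $\xi$, a vector $g$ such that
\begin{equation}\label{eq:sub}
\ell(\xi+y)\ge\ell(\xi)+\langle g,y\rangle-\tfrac{\kappa-1}2|y|^2\qquad\text{for all }y\in\R^d.
\end{equation}
Second, $\gamma(|\xi|^2>u)\le2^{d/2}e^{-u/4}$ by Markov's inequality. Therefore
\begin{equation}\label{eq:tails}
\gamma(\ball^c)\le\varepsilon e^{-v},\qquad \pi(\ball^c\cap\{\ell\le v\})\le\varepsilon .
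\end{equation}

\subsection{Proof of Proposition~\ref{prop:bridge}}

\parhead{The transport map.} We use Caffarelli's theorem in the following form \cite{caffarelli,chewi}. If $e^{-U}$ is a smooth positive probability density with finite second moment and $\nabla^2U\preceq\kappa I$, then the gradient of a convex function that maps it to $\gamma$ is $\sqrt\kappa$-Lipschitz.

To remove the smoothness and moment conditions, apply the theorem to
\[
\pi_k\propto\big(\pi*\cN(0,I/k)\big)\,e^{-|\xi|^2/(2k)}.
\]
Mixtures of log-convex functions are log-convex, so $\pi_k$ has curvature at most $\kappa+1/k$. Also, $\pi_k\to\pi$ in total variation. The corresponding maps are uniformly Lipschitz, and tightness bounds their values at the origin. A subsequence therefore converges locally uniformly to a $\sqrt\kappa$-Lipschitz gradient $T$ of a convex function, which maps $\pi$ to $\gamma$.

Any such map satisfies the Jacobian equation $\pi(\xi)=\gamma(T(\xi))\det\nabla T(\xi)$ almost everywhere, where we identify measures with their densities \cite[Theorem~4.4]{mccann}. We discard the exceptional null set. The eigenvalues of $\nabla T(\xi)$ can then be written as $1+a_i$, with $0<1+a_i\le\sqrt\kappa$.

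For $-1/(2\sqrt\kappa)\le s\le1$, define
\[
\eta_s=\ell(\xi)+\tfrac12\big(|\xi_s|^2-|\xi|^2\big)-\sum_i\log(1+sa_i),\qquad \delta_s=\eta_s-\ell(\xi_s).
\]
For $s<1$ in this range, $\xi\mapsto\xi_s$ is the Lipschitz gradient of a strongly convex function, so it is a bi-Lipschitz bijection. A change of variables gives, for $F\ge0$,
\begin{equation}\label{eq:cov}
\E[F(Y_s)e^{-\eta_s}]=\gamma(F),\qquad \E[F(Y_s)e^{-\delta_s}]=\pi(F).
\end{equation}
These identities also hold at $s=1$, because the Jacobian equation says that $\eta_1=0$.

\parhead{Inequalities along one segment.} Put $r=|T(\xi)-\xi|$ and
\begin{equation}\label{eq:D}
D(s)=\sum_i\big(sa_i-\log(1+sa_i)\big)=s^2\sum_ia_i^2\int_0^1\frac{u\,\dd u}{1+usa_i},\qquad
\Gamma(s)=\tfrac\kappa2r^2s^2+D(s).
\end{equation}
The function $\Gamma$ is continuous and nondecreasing on $[0,1]$. The function $\eta_s$ equals $r^2s^2/2+D(s)$ plus an affine function of $s$, so it is convex. By Eq.~\ref{eq:sub}, there is a number $b=b(\xi)$ such that
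\begin{equation}\label{eq:delta}
\delta_s\le bs+\Gamma(s),\qquad -1/(2\sqrt\kappa)\le s\le1 .
\end{equation}
The endpoint values $\eta_0=\ell(\xi)$ and $\eta_1=0$ determine the affine part of $\eta_s$:
\[
\eta_s=(1-s)\ell(\xi)-\tfrac12s(1-s)r^2-\big(sD(1)-D(s)\big).
\]
For $0<s\le1$, Eq.~\ref{eq:D} and the bound $1+ua_i\le\sqrt\kappa\le\kappa$ give
\[
sD(1)-D(s)=s(1-s)\sum_ia_i^2\int_0^1\frac{u\,\dd u}{(1+ua_i)(1+usa_i)}\ge\frac{1-s}{\kappa s}D(s).
\]
Consequently,
\begin{equation}\label{eq:eta}
\eta_s\le(1-s)\Big(\ell(\xi)-\frac{\Gamma(s)}{\kappa s}\Big).
\end{equation}
We will combine this with the following consequence of $sa^2+y^2/s\ge2ay$:
\begin{equation}\label{eq:amgm}
(1-s)(a^2-y^2/s)\le(a-y)^2 .
\end{equation}

\parhead{Reduction to pointwise bounds.} Suppose that $\tau$ takes values in a finite set $\cT$ and that, on $\cG$,
\begin{equation}\label{eq:goal}
\delta_s\le\Delta\quad(0\le s\le\tau),\qquad \eta_\tau\le H,
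\end{equation}
for numbers $\Delta,H\ge0$. Convexity and $\eta_1=0$ then give $\eta_s\le H$ on $[\tau,1]$. Eq.~\ref{eq:cov} implies Eq.~\ref{eq:parts} with constants $e^\Delta$ and $e^H$. Summing over the possible values of $\tau$ proves Eq.~\ref{eq:hub} with $A=|\cT|e^\Delta$ and $B=|\cT|e^H$. It remains to establish Eq.~\ref{eq:goal}.

\parhead{Case (i).} Let $\cG_0$ be the set on which $\ell(\xi)\le v$ and $\xi,T(\xi)\in\ball$. By Eq.~\ref{eq:tails}, $\pi(\cG_0)\ge1-3\varepsilon$. On $\cG_0$ we have $r^2\le Cm$. Since $a_i^2\le\kappa$, Eq.~\ref{eq:D} gives $\Gamma(s)\le Cms^2$ for $0\le s\le1/2$.

Set $\omega=\min\{1/(2\sqrt\kappa),\,\alpha/(2\kappa^{3/2})\}$. Choose a grid
\[
\cT=\{(1-\omega)^k:0\le k\le k_{\max}\}
\]
whose smallest point $s$ satisfies $\Gamma(s)\le\kappa\lambda^2v$ throughout $\cG_0$. The preceding bound allows $|\cT|\le C\log m$. Let $\tau$ be the largest grid point with $\Gamma(\tau)\le\kappa\lambda^2v$.

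We first bound $\eta_\tau$. If $\tau=1$, it is zero. Otherwise there is $s_*\in[\tau,\tau/(1-\omega)]$ with $\Gamma(s_*)=\kappa\lambda^2v$. Eqs.~\ref{eq:eta} and~\ref{eq:amgm} give $\eta_{s_*}\le(1-\lambda)^2v$. By convexity on $[0,s_*]$,
\[
\eta_\tau\le\omega v+(1-\lambda)^2v\le\big((1-\lambda)^2+\alpha\big)v=:H.
\]

To bound $\delta_s$, we control the slope $b$ by extending the segment backwards. Put $u_0=\log(|\cT|/\varepsilon)$. Eq.~\ref{eq:cov} with $F=1$ and Markov's inequality show that $\pi(\delta_{-\omega s}<-u_0)\le\varepsilon/|\cT|$ for each $s\in\cT$. Remove these events from $\cG_0$ to obtain $\cG$, so that $\pi(\cG)\ge1-4\varepsilon$.

For $u\in[0,1]$, we have $1-u\omega\tau a_i\ge1/2$ and $1+u\tau a_i\le\sqrt\kappa$. Hence Eq.~\ref{eq:D} gives $\Gamma(-\omega\tau)\le2\sqrt\kappa\,\omega^2\Gamma(\tau)$. On $\cG$, Eq.~\ref{eq:delta} at $s=-\omega\tau$ now yields
\[
-u_0\le-b\omega\tau+2\sqrt\kappa\,\omega^2\Gamma(\tau),
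\qquad\text{so}\qquad
b\tau\le\frac{u_0}\omega+2\kappa^{3/2}\omega v\le\frac{u_0}\omega+\alpha v.
\]
Applying Eq.~\ref{eq:delta} again, for $0\le s\le\tau$,
\[
\delta_s\le(\kappa\lambda^2+\alpha)v+u_0/\omega=:\Delta .
\]
Finally, $|\cT|e^{u_0/\omega}\le C(\log m)^C\le Cm^{1/4}$, which gives the stated $A$ and $B$.

\parhead{Case (ii).} Here $v=\log W$ and $\ell\le v$ everywhere. Maximizing the right side of Eq.~\ref{eq:sub} over $y$ gives $|g|^2\le2(\kappa-1)(v-\ell(\xi))$. Substituting back,
\begin{equation}\label{eq:sqrt}
\sqrt{v-\ell(\xi_s)}\le\sqrt{v-\ell(\xi)}+\sqrt{\kappa-1}\;rs/\sqrt2,\qquad 0\le s\le 1 .
\end{equation}
Let $\cG=\{\xi:\xi,T(\xi)\in\ball\}$, which has probability at least $1-2\varepsilon$. Let $\cT$ be the grid of mesh $1/\lceil m\rceil$ on $[0,1]$, and put $H_0=(1-\lambda)^2v_*$. If $\ell(\xi)\le H_0$, take $\tau=0$, for which $\delta_0=0$ and $\eta_0\le H_0$.

Otherwise, define $y_s=\sqrt{\ell(\xi)}-rs/\sqrt2$, and let $\tau$ be the largest grid point with $y_\tau\ge\sqrt{H_0}$. Since $D\ge0$, Eqs.~\ref{eq:eta} and~\ref{eq:amgm} give $\eta_s\le y_s^2$. If $\tau<1$, then $y_\tau\le\sqrt{H_0}+C/\sqrt m$. Thus $\eta_\tau\le H_0+C$, and this also holds if $\tau=1$.

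Let $\psi(y)=\sqrt{v-y^2}+\sqrt{\kappa-1}\,y$ on $[0,\sqrt v]$. This function is concave, with maximum $\sqrt{\kappa v}$ at $y=\sqrt{v_*}$. For $0\le s\le\tau$, Eq.~\ref{eq:sqrt} gives
\[
\delta_s\le y_s^2-v+\Big(\psi\big(\sqrt{\ell(\xi)}\big)-\sqrt{\kappa-1}\,y_s\Big)^2,
\]
and the expression in parentheses is nonnegative. If $y_s\ge\sqrt{v_*}$, then $\psi(\sqrt{\ell(\xi)})\le\psi(y_s)$, so $\delta_s\le0$. Otherwise,
\[
\delta_s\le y_s^2-v+\big(\sqrt{\kappa v}-\sqrt{\kappa-1}\,y_s\big)^2=\kappa\big(\sqrt{v_*}-y_s\big)^2\le\kappa\lambda^2v_* .
\]
This proves Eq.~\ref{eq:goal} with $\Delta=\kappa\lambda^2v_*$ and $H=H_0+C$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Exponentiate Eq.~\ref{eq:sub}, multiply by $\gamma(\xi+y)$, and integrate over $y$. The left side integrates to one, and a Gaussian integral gives
\begin{equation}\label{eq:grad}
\ell(\xi)+\frac{|g-\xi|^2}{2\kappa}\le\frac{|\xi|^2}2+\frac d2\log\kappa .
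\end{equation}
Thus $\ell\le Cm$ on $\ball$. Since $\pi(\ball)\ge1/2$, some point of $\ball$ has $\ell\ge-\log2$. At that point, Eq.~\ref{eq:grad} gives $|g|\le C\sqrt m$, so Eq.~\ref{eq:sub} gives $\ell\ge-Cm$ throughout $\ball$. A second use of Eq.~\ref{eq:grad} shows that $|g|\le C\sqrt m$ at every point of $\ball$.

Fix $\xi\in\ball$ and write $\sigma^2=1-\beta^2$. We have $\xi'-\xi=-(1-\beta)\xi+\sigma G$ and $1-\beta\le\sigma^2=1/(8\kappa m)$. By Eq.~\ref{eq:sub},
\[
\ell(\xi)-\ell(\xi')\le C-\sigma\langle g,G\rangle+\frac{|G|^2}{8m}.
\]
Since $\sigma|g|\le C$ and $d\le m$, it follows that $\E[(w(\xi)/w(\xi'))^2]\le C$. For any $c\ge0$, the selection probability $a=(w(\xi')+c)/(w(\xi)+w(\xi')+2c)$ satisfies $1/a\le2+w(\xi)/w(\xi')$. Hence $\E[a^{-2}]\le C$.

The function $\tilde f(\xi)=\E f(\xi')$ is smooth. For a unit vector $u$, differentiation of the Gaussian density gives
\[
\langle\nabla\tilde f(\xi),u\rangle=\frac\beta\sigma\,\E\big[(f(\xi')-f(\xi))\langle u,G\rangle\big].
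\]
By the Cauchy--Schwarz inequality, on $\ball$,
\[
|\tilde f-f|^2\le e_f\,\E[1/a]\le Ce_f,\qquad
|\nabla\tilde f|^2\le\sigma^{-2}e_f\sup_{|u|=1}\E[\langle u,G\rangle^2/a]\le Cm\,e_f .
\]
The segment from $\xi$ to $T(\xi)$ lies in $\ball$ and has squared length at most $Cm$. Replace $f$ by $\tilde f$ at $\xi$ and at $\xi_s$, and integrate $\nabla\tilde f$ between them. This gives Eq.~\ref{eq:segment}. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $\E_{\rm AR}$ denote expectation over a stationary autoregressive pool $\zeta_1,\dots,\zeta_K$ with marginals $\gamma$. The autoregression is reversible. So, if the current state has law $\pi$, the joint density of the pool and the current position $j$, relative to this pool law, is $e^{\ell(\zeta_j)}/K$. Given the pool, the current and next states are therefore independent and identically distributed.

It follows that $\cK_\beta$ is self-adjoint on $L^2(\pi)$, with $0\preceq\cK_\beta\preceq I$. Its Dirichlet form is the expected conditional variance given the pool:
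\[
\mathcal D_\beta(f):=\langle f,(I-\cK_\beta)f\rangle=\frac1K\,\E_{\rm AR}\Big[\min_{y}\sum_{k=1}^Ke^{\ell(\zeta_k)}|f(\zeta_k)-y|^2\Big].
\]
Keep $\lfloor K/2\rfloor$ disjoint adjacent pairs, and minimize over $y$ separately for each pair. Each pair contributes $\cE_\beta(f)$, so $\mathcal D_\beta\ge\cE_\beta/3$. The same argument gives $\mathcal D_0\ge\cE_0/3$.

Since both kernels have spectrum in $[0,1]$,
\begin{align*}
\|f\|_2^2-\|Qf\|_2^2&\ge\mathcal D_\beta(f)+\mathcal D_0(\cK_\beta f),\\
\mathcal D_0(f)&\le2\mathcal D_0(\cK_\beta f)+2\|f-\cK_\beta f\|_2^2\le2\mathcal D_0(\cK_\beta f)+2\mathcal D_\beta(f).
\end{align*}
Thus $\mathcal D_0(f)+\mathcal D_\beta(f)\le3(\|f\|_2^2-\|Qf\|_2^2)$, which proves Eq.~\ref{eq:dissip}.

Next, $P=\cK_\beta^{1/2}\cK_0\cK_\beta^{1/2}$ is self-adjoint with spectrum in $[0,1]$, and
\[
Q^n-Q^{n+1}=\cK_0\cK_\beta^{1/2}P^{n-1}(I-P)\cK_\beta^{1/2}.
\]
This operator has norm at most $\sup_{0\le u\le1}u^{n-1}(1-u)\le1/n$. Apply Eq.~\ref{eq:dissip} to $Q^nf$ with $f=\one_S-\pi(S)$. We obtain $\cE(Q^n\one_S)\le18\|f\|_2^2/n\le5/n$. \qed

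\subsection{Proof of Theorem~\ref{thm:chain}}

We first derive two inequalities that hold in both cases of Proposition~\ref{prop:bridge}. Let $f$ be bounded, and let $Y,Y'$ be independent draws from $\pi$. Integrating Eq.~\ref{eq:segment} with $s=\tau$, and using Eqs.~\ref{eq:parts} and~\ref{eq:hub}, gives
\begin{equation}\label{eq:down}
\E\big[\one_{\{Y\in\cG\}}|f(Y)-f(Y_\tau)|^2\big]\le Cm^2A\,\cE_\beta(f).
\end{equation}
By Eq.~\ref{eq:hub}, the density of $\nu\otimes\nu$ relative to $\gamma\otimes\gamma$ is at most $AB\min\{e^{\ell(y)},e^{\ell(y')}\}$. Also,
\begin{equation}\label{eq:jump}
\iint\min\{e^{\ell(y)},e^{\ell(y')}\}\,|f(y)-f(y')|^2\,\gamma(\dd y)\gamma(\dd y')\le2\cE_0(f).
\end{equation}
Join $Y$ to $Y'$ through their two intermediate points. Eqs.~\ref{eq:down} and~\ref{eq:jump} yield
\begin{equation}\label{eq:two}
\E\big[\one_{\{Y,Y'\in\cG\}}|f(Y)-f(Y')|^2\big]\le C(m^2A+AB)\,\cE(f).
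\end{equation}

Now use case (i), with $\lambda=1/(\kappa+1)$ and $3\alpha=\rho-\kappa/(\kappa+1)$. By Eq.~\ref{eq:opt} and $m\le2dv$,
\[
R:=m^2A+AB\le Cm^{9/4}e^{(\kappa/(\kappa+1)+2\alpha)v}\le Cd^3e^{\rho v}.
\]
Let $f=Q^n\one_S$. This function takes values in $[0,1]$, has mean $\pi(S)$, and satisfies $\cE(f)\le5/n$. The left side of Eq.~\ref{eq:forget} is at most $\E|f(\xi^{(0)})-f(Y)|$, where $Y\sim\pi$ is independent of $\xi^{(0)}$. If $\xi^{(0)}\sim\pi$, Eq.~\ref{eq:two} bounds this by $8\varepsilon+C\sqrt{R/n}$.

For the other initialization, take $n_0=\lceil B/\varepsilon\rceil$. Among $n_0+1$ independent draws, the last has strictly the largest weight with probability at most $1/(n_0+1)$. Since $\nu\le B\gamma$,
\[
\Prob\big(Y\in\cG,\ w(Y_\tau)>w(\xi^{(0)})\big)\le\frac{B}{n_0+1}\le\varepsilon .
\]
The law of $\xi^{(0)}$ is at most $n_0\gamma$, and $\nu\le A\pi$. On the event $\{Y\in\cG,\ w(Y_\tau)\le w(\xi^{(0)})\}$, the pair $(\xi^{(0)},Y_\tau)$ therefore has density at most $n_0A\min\{e^{\ell(y)},e^{\ell(y')}\}$ relative to $\gamma\otimes\gamma$. Eqs.~\ref{eq:down} and~\ref{eq:jump} give
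\[
\E|f(\xi^{(0)})-f(Y)|\le5\varepsilon+C\sqrt{R/n}.
\]
In both cases the error is at most $9\varepsilon$ once $n\ge CR$. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

Use case (i) of Proposition~\ref{prop:bridge}, with $\lambda=1/(1+\sqrt\kappa)$ and $2\alpha=\rho-\kappa/(1+\sqrt\kappa)^2$. Put $R=m^2(A+B)$. By Eq.~\ref{eq:opt}, $mR\le Cd^4e^{\rho v}$.

\parhead{One round.} Fix $c>0$. Let $Q_c$ be the kernel with weight $w+c$, and define $e_f$ using this weight. For $f=Q_c^n\one_S$, Lemma~\ref{lem:energy} gives $\pi_c(e_f)\le5/n$. Apply Eq.~\ref{eq:segment} to the whole segment, and use both parts of Eq.~\ref{eq:parts}. With $p$ as in Eq.~\ref{eq:mixture},
\[
\E\big[\one_{\{Y\in\cG\}}|f(Y)-f(T(Y))|^2\big]\le Cm^2\big(A\,\pi(e_f)+B\,\gamma(e_f)\big)\le\frac{CR}{p(1-p)n}.
\]
We have $T(Y)\sim\gamma$, $\pi_c(f)=\pi_c(S)$, and $\gamma(f)-\pi_c(f)=p(\gamma(f)-\pi(f))$. Since $p/(1-p)=Z/c$,
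\begin{equation}\label{eq:round}
\|\gamma Q_c^n-\pi_c\|_{\rm TV}\le4\varepsilon p+C\sqrt{R/n}\,\sqrt{Z/c}.
\end{equation}

\parhead{All rounds.} Lemma~\ref{lem:local} gives $|\ell(0)|\le C_1m$ for a constant $C_1$. Set
\[
c_0=w(0)e^{C_1m},\qquad J=\big\lceil\log_2(e^{2C_1m}/\varepsilon)\big\rceil .
\]
Write $c_j=c_02^{-j}$ and $p_j=Z/(Z+c_j)$. Then $c_0\ge Z$, $c_J\le\varepsilon Z$ and $J\le Cm$.

Consider an ideal algorithm that uses an exact draw from $\pi_{c_j}$ in round $j$. That round accepts with probability $p_j$, and an accepted sample has law $\pi$. The probability of no acceptance is at most $1-p_J\le\varepsilon$.

Let $q_j$ be the probability that the ideal algorithm reaches round $j$. Then $\sum_jq_jp_j\le1$. Moreover, $\sum_jq_j\sqrt{Z/c_j}\le C$. Indeed, the terms with $c_j\ge Z$ are bounded by a geometric series. The first term with $c_j<Z$ is at most $\sqrt2$, and each later term is at most $1/\sqrt2$ times its predecessor, because there $1-p_j\le1/2$.

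Couple the two algorithms round by round. By Eq.~\ref{eq:round}, they ever differ with probability at most $4\varepsilon+C\sqrt{R/n}$. Taking $n=\lceil CR\rceil$ makes this at most $5\varepsilon$, so the total error is at most $6\varepsilon$. The number of evaluations is at most $C(J+1)n\le Cd^4e^{\rho v}$. \qed

\subsection{Proof of Theorem~\ref{thm:unbiased}}

We use three facts from \cite[Propositions~4 and~5 and their proofs]{ruiz}, which hold under Assumption~\ref{ass:bdd}.
\begin{enumerate}
\item For every $\xi$, we have $\cK_0(\xi,\cdot)\ge\frac{K-1}{2W+K-2}\,\pi\ge\frac1{2W}\,\pi$ (see also \cite{alv}).
\item From any pair of states, a coupled iteration meets with probability at least $(1-1/K)/W\ge1/(2W)$.
\item The estimator $\hat H$ is unbiased if the $h_t$ have uniformly bounded moments of some order greater than two.
\end{enumerate}
For $t\ge1$, $h_t$ is the conditional expectation of $h(\xi^{(t)})$ given the pool, so $\E|h_t|^4\le M^4$. Also $\E|h_0|^4\le KM^4$. The third fact gives unbiasedness. The first gives convergence in total variation, and hence $\|h\|_4\le M$ by truncation.

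\parhead{Decay of correlations.} Use case (ii) of Proposition~\ref{prop:bridge} with $\lambda=1/(\kappa+1)$. Then
\[
m^2A+AB\le Cm^3e^{\kappa v_*/(\kappa+1)}=Cm^3W^{(\kappa-1)/(\kappa+1)}.
\]
Eq.~\ref{eq:two} extends to vector-valued $f\in L^4(\pi)$ by truncating and summing over coordinates. The event that $Y$ or $Y'$ lies outside $\cG$ has probability at most $8W^{-4}$. Apply the Cauchy--Schwarz inequality on that event, and Eqs.~\ref{eq:two} and~\ref{eq:dissip} on its complement. For $\pi(f)=0$, we obtain
\begin{equation}\label{eq:weak}
\|f\|_2^2\le R\big(\|f\|_2^2-\|Qf\|_2^2\big)+CW^{-2}\|f\|_4^2,\qquad R=Cm^3W^{\frac{\kappa-1}{\kappa+1}}\ge1 .
\end{equation}
Take $f=h-\pi(h)$. Since $Q$ contracts $L^4(\pi)$, iterating Eq.~\ref{eq:weak} gives
\[
\|Q^nf\|_2\le CM\big(e^{-n/(2R)}+W^{-1}\big).
\]
By the first fact, $Q$ also contracts centered functions in $L^2(\pi)$ by the factor $1-1/(2W)$. Use each bound for half of the $n$ steps and sum:
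\begin{equation}\label{eq:sum}
\sum_{n\ge0}\|Q^nf\|_2\le CM\sum_{n\ge0}\big(e^{-n/(4R)}+W^{-1}\big)e^{-n/(4W)}\le CMR .
\end{equation}
For a stationary chain and $n\ge1$, the conditional expectation of $h_{t+n}$ given the past up to time $t$ is $Q^nh(\xi^{(t)})$. The trace of the covariance at lag $n$ is therefore at most $CM\|Q^nf\|_2$ in absolute value. By Eq.~\ref{eq:sum}, a stationary average of $L$ terms has mean squared error at most $CM^2R/L$.

\parhead{Initialization and correction.} By the first fact, we can couple the chain with a stationary one so that their pools agree from time $t_0$ onwards, except with probability at most $e^{-(t_0-1)/(2W)}\le W^{-8}$. By H\"older's inequality, the first average in Eq.~\ref{eq:est} is within $2MW^{-2}$ of the stationary average in $L^2$.

By the second fact, $\Prob(\tau_{\rm meet}>t)\le e^{-(t-L)/(2W)}$ for $t\ge L$. The $L^2$ norm of the second term in Eq.~\ref{eq:est} is thus at most
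\[
\frac{2M}{L}\sum_{t\ge t_0+L}e^{-(t-L)/(8W)}\le CMW^{-2}.
\]
Altogether, $\E|\hat H-\pi(h)|^2\le CM^2(R/L+W^{-4})\le CM^2R/L$. The expected number of iterations is at most $t_0+L+2W\le CL$, and each uses at most $CK$ evaluations. Multiplying the two bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $w_\pm$ be the density of $\cN(\pm\mu,1/\kappa)$ relative to $\cN(0,1)$:
\[
w_\pm(y)=\sqrt\kappa\,\exp\big\{\tfrac12y^2-\tfrac\kappa2(y\mp\mu)^2\big\}.
\]
Choose $c_\varepsilon$ so that a standard normal variable exceeds it in absolute value with probability $\varepsilon/2$, and set
\[
\mu=\sqrt{2\big(v-\log(8\sqrt\kappa)\big)}-c_\varepsilon .
\]
Then $\mu^2/2=v-O(\sqrt v)$, and $8w_\pm(y)\le e^v$ whenever $|y|\le\mu+c_\varepsilon$.

\parhead{Part (a).} Take $w=(w_++w_-)/2$, so that $Z=1$. Assumption~\ref{ass:curv} holds because a sum of log-convex functions is log-convex. Assumption~\ref{ass:quant} holds by the choice of $\mu$.

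Let $(y,y')$ be a standard normal pair with correlation $\varrho\in[0,1)$. Then $a=(y-y')/2$ is centered normal with variance $s=(1-\varrho)/2\le1/2$. On the event $y>0>y'$,
\[
\frac{w(y)w(y')}{w(y)+w(y')}\le\frac12\sqrt{w_+(y)w_-(y')}\le\frac{\sqrt\kappa}2\exp\Big\{-\frac{\kappa\mu^2}2+\kappa\mu a-\frac{\kappa-1}2a^2\Big\}.
\]
The last step drops the nonpositive term $-(\kappa-1)(y+y')^2/8$. By a Gaussian integral, the expectation of the right side is at most
\begin{equation}\label{eq:flux}
\frac{\sqrt\kappa}2\exp\Big\{-\frac{\kappa\mu^2}2+\frac{\kappa^2\mu^2s}{2(1+(\kappa-1)s)}\Big\}\le\frac{\sqrt\kappa}2\exp\Big\{-\frac{\kappa\mu^2}{2(\kappa+1)}\Big\}.
\end{equation}
By the pool representation in the proof of Lemma~\ref{lem:energy}, one stationary step changes the sign of the state with probability
\[
\frac1K\sum_{j\ne k}\E_{\rm AR}\Big[\frac{w(\zeta_j)w(\zeta_k)}{\sum_iw(\zeta_i)}\,\one_{\{\zeta_j\zeta_k<0\}}\Big]\le(K-1)\sqrt\kappa\,e^{-\kappa\mu^2/(2(\kappa+1))}.
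\]
Every step preserves $\pi$. If the schedule draws $N$ new samples in total, the probability of any sign change is thus at most $N\sqrt\kappa\,e^{-\kappa\mu^2/(2(\kappa+1))}$. This is at most $1/4$ under the stated bound on $N$. For $S=(0,\infty)$, the left side of Eq.~\ref{eq:forget} is at least $1/2$ minus this probability.

\parhead{Part (b).} Let $d=\lceil\mu^6\rceil$. For a unit vector $u$, write $\xi=yu+\xi_\perp$ with $y=\langle u,\xi\rangle$, and define
\[
\tilde w_u(\xi)=8w_+(y)\exp\Big\{-\frac{\kappa-1}2\big(|\xi_\perp|-\sqrt d\big)_+^2\Big\},\qquad w_u=\max\{1,\tilde w_u\}.
\]
These weights are bounded. After scaling, they are likelihoods of a binary observation in a model whose prior and encoder are both $\gamma$.

Completing the square shows that
\begin{equation}\label{eq:dist}
\log\tilde w_u(\xi)=\log(8\sqrt\kappa)+\frac{\kappa\mu^2}{2(\kappa-1)}-\frac{\kappa-1}2\operatorname{dist}(\xi,\mathcal C_u)^2,
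\end{equation}
where $\mathcal C_u=\{y=\kappa\mu/(\kappa-1),\ |\xi_\perp|\le\sqrt d\}$. The function $|\xi|^2-\operatorname{dist}(\xi,\mathcal C_u)^2$ is a supremum of affine functions, so $w_u$ satisfies Assumption~\ref{ass:curv}.

Since $\gamma(|\xi_\perp|^2\le d)\ge1/2$, the normalizing constant of $w_u$ is at least $4$. Its posterior therefore gives probability at least $3/4$ to the closed set $S_u=\{\tilde w_u\ge1\}$. If $\ell>v$, then $e^v<w_u\le8w_+(y)$, so $|y|>\mu+c_\varepsilon$. This event has posterior probability at most $(8/4)(\varepsilon/2)=\varepsilon$, so Assumption~\ref{ass:quant} holds. The constant weight $1$ satisfies both assumptions as well.

We next show that $S_u$ is hard to find. On $S_u$, we have $8w_+(y)\ge1$, so $\sqrt\kappa\,|y-\mu|\le|y|+C$. For large $\mu$, this forces
\[
y\ge y_0:=\frac{\sqrt\kappa\,\mu-C}{1+\sqrt\kappa}>0.
\]
Eq.~\ref{eq:dist} also gives $|\xi|\le\sqrt d+C\mu$ on $S_u$. Let $u$ be uniform on the sphere. For a fixed unit vector $u'$ and $t\ge0$, the spherical cap bound states that $\Prob(\langle u,u'\rangle\ge t)\le e^{-dt^2/2}$ \cite[Lemma~2.2]{ballcap}. Hence, for every fixed $\xi$,
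\[
\Prob(\xi\in S_u)\le\exp\Big\{-\frac{d\,y_0^2}{2(\sqrt d+C\mu)^2}\Big\}\le Ce^{-y_0^2/2}.
\]

Run the algorithm on $w_u$ and on the constant weight, with the same internal randomness. The two runs agree until a query falls in $S_u$. On $w_u$, the output lies in $S_u$ with probability at least $3/4-1/2$. So, with probability at least $1/4$, some query or the output of the run on the constant weight lies in $S_u$. That run is independent of $u$. If it makes $N$ queries, averaging over $u$ gives
\[
\tfrac14\le(\E[N]+1)\,Ce^{-y_0^2/2}.
\]
Since $y_0^2/2=\kappa v/(1+\sqrt\kappa)^2-O(\sqrt v)$, the result follows. \qed

\subsection{Proof of Proposition~\ref{prop:alone}}

For part (a), every pair in the pool has correlation at least $\beta^{K-1}$. In Eq.~\ref{eq:flux} we therefore have $s\le K/(16\kappa m)$, and its left side is at most $Ce^{-\kappa\mu^2/2+CK}$. The sign-change argument for Theorem~\ref{thm:lower}(a) now gives the claim.

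For part (b), take $w=w_+$ and let $\mu\to\infty$. The supremum of this weight is $W=\sqrt\kappa\,e^{\kappa\mu^2/(2(\kappa-1))}$. Let $S=[2\kappa\mu/(2\kappa-1),\infty)$. The Dirichlet form $\mathcal D_0(\one_S)$ is the stationary probability of entering $S$ in one step, so it is at most $(K-1)\gamma(S)$.

The kernel $\cK_0$ has spectrum in $[0,1]$. The spectral formula for the asymptotic variance and Jensen's inequality therefore bound that variance below by
\[
\frac{\operatorname{Var}_\pi(\one_S)^2}{\mathcal D_0(\one_S)}\ge\frac{\pi(S)^2(1-\pi(S))^2}{K\gamma(S)}.
\]
Gaussian tail estimates give
\[
\log\frac{\pi(S)^2}{\gamma(S)}=\frac{(2\kappa^2-\kappa)\mu^2}{(2\kappa-1)^2}+O(\log\mu)=\Big(\frac{2\kappa-2}{2\kappa-1}+o(1)\Big)\log W .
\]
Since $\pi(S)\to0$, this completes the proof. \qed

\end{document}
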